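# The Signaling Cost of Near-Optimal Base-Station Assignment for the CDMA Downlink

Claude

*Autonomous unpublished manuscript*

***Abstract*—In pricing-based base-station assignment, each base-station broadcasts a few numbers, and each mobile chooses a cell from these numbers and its own data. We ask how long the broadcast must be to guarantee a fraction $1-\varepsilon$ of the optimal throughput. We use the downlink model of Lee, Mazumdar, and Shroff, in which base-stations transmit at full power and mobiles have maximum data rates. Let $L=\log(1/\varepsilon)$. With two base-stations and up to $M$ mobiles, we prove that $\Omega(\min\{M,L^2/\log L\})$ bits are needed in the worst case. This holds for any fixed smooth sigmoidal packet success function, even if the scheme is randomized and the base-stations know the whole network. For separable convex problems, a length linear in $L$ is known to suffice. We also give a centralized scheme for $B$ cells that uses $O(\log^2(BM/\varepsilon)\log M)$ bits per base-station, assuming sigmoidal-like utilities, a bounded dynamic range, and a bounded number of neighbors per cell. Under these assumptions, the signaling cost for two cells and $\varepsilon\le 1/M$ is determined up to a factor $O(\log^2 M)$.**

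***Index Terms*—Base-station assignment, CDMA networks, coordination complexity, lower bounds, nonconvex optimization, pricing.**

## I. Introduction

Control messages in a cellular network compete with data for the downlink. For this reason, it is attractive to steer mobiles with a short common message instead of instructing each of them separately. A price is such a message: it summarizes the load of a cell, and each mobile can weigh it against its own channel. However, a mobile cannot be divided between cells, and its throughput need not be concave in its power. Hence, duality does not guarantee that prices lead to an optimal assignment, and it is not clear how much more must be broadcast.

Lee, Mazumdar, and Shroff [1] study joint power, rate, and base-station assignment in code division multiple access (CDMA) networks. Within one cell, their pricing algorithm loses at most the throughput of one mobile. Across cells, they let an unserved mobile join the base-station at which its maximum willingness to pay exceeds the price by the most. They point out that this requires only base-station-specific parameters, which are cheap to broadcast. They prove no guarantee for the resulting assignment, and they suggest that optimality may call for far more coordination. Ye *et al.* [2] and Shen and Yu [3] develop pricing-based association for proportional fairness, again with one price per base-station. Sun *et al.* [4] prove NP-hardness for a max-min version of the joint problem. Such hardness limits computation, but it says nothing about the length of the broadcast.

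Cummings *et al.* [5] formalize this length as *coordination complexity*. For separable convex programs, they broadcast the dual variables of a regularized problem. The number of bits per coupling constraint is then logarithmic in the problem size and in $1/\varepsilon$. Their lower bound, for constant-factor approximations of matchings, is a constant number of bits per resource. They also survey earlier lower bounds for exchange markets, including that of Deng *et al.* [6], which grow linearly with the number of agents. For indivisible items, Böckenhauer *et al.* [7] give near-optimal advice for the online knapsack problem, with a length that grows polynomially in $1/\varepsilon$. Włodarczyk [8] asks about short certificates for Subset Sum, in a model where the verifier sees the entire input. We know of no earlier superlogarithmic lower bound in $1/\varepsilon$ for coordinating indivisible demands on two resources.

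In this paper, we bound the signaling needed to make the assignment of [1] near-optimal. Let $L=\log(1/\varepsilon)$. Our main result, Proposition 4, is that two cells with up to $M$ mobiles already require

$$\Omega\big(\min\{M,\;L^2/\log L\}\big)$$

bits. The mobiles in the hard instances use one fixed sigmoidal packet success function, and their power demands differ by at most 25%. The bound applies to every way of encoding and interpreting the broadcast. Infinite precision does not remove the obstacle. If mobiles examine real-valued prices through at most $1/\varepsilon$ polynomial tests of degree at most $1/\varepsilon$, and $M\ge L^2$, then $\Omega(L/\log L)$ prices are needed.

We next show that a polylogarithmic broadcast is enough. Suppose that the utilities have the shape assumed in [1] and a bounded dynamic range, and that each of the $B$ cells has a bounded number of neighbors. Then $O(\log^2(BM/\varepsilon)\log M)$ bits per base-station suffice (Proposition 7). This scheme needs a central controller that knows an optimal solution. It shows how nearly the lower bound can be attained, and it is not offered as a distributed algorithm.

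We use several ideas from earlier work. The lower bound randomizes the classical zero-sum-free sequence in $\mathbb F_p^d$ (see Olson [9]) along a chain of subspaces. The new step is to prove that the signs of its terms cannot be predicted. The upper bound uses the structure of optimal power allocations from [1] and the sample compression theorem of Alon *et al.* [10], of which we prove the case that we need.

Section II defines the model and the broadcast schemes. Section III presents the lower bound, and Section IV presents the scheme. The two are compared in Section V, and Section VI concludes. All proofs are in the appendices.

## II. System Model

We consider one time slot of the downlink in [1], with $B$ base-stations and at most $M$ mobiles. Units are chosen so that the chip rate and the power limit of each base-station equal one. Logarithms are to base 2.

Mobile $i$ has a nonempty set $B_i$ of candidate base-stations, a maximum data rate $R_i^{\max}$, and a packet success function $f_i$. For $h\in B_i$, the number $A_i(h)>0$ is its noise plus intercell interference, divided by its path gain from $h$. We call these quantities the *data* of the mobile. As in [1], every base-station transmits at full power, so $A_i(h)$ does not depend on the assignment.

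Let $\theta\in[0,1]$ be the orthogonality factor. If mobile $i$ receives power $P$ from base-station $h$, its expected throughput at the best data rate is

$$U_{ih}(P)=\max_{0<R\le R_i^{\max}} R\,f_i\!\left(\frac{s}{R}\right),\qquad s=\frac{P}{\theta(1-P)+A_i(h)}. \tag{1}$$

An assignment $y$ selects $y_i\in B_i$ for each mobile. Its throughput is

$$F(y)=\sum_{h=1}^B\max\Big\{\sum_{i:\,y_i=h}U_{ih}(P_i)\;:\;P_i\ge0,\ \sum_{i:\,y_i=h}P_i\le1\Big\}, \tag{2}$$

and $F^*=\max_yF(y)$. Thus, each cell allocates power and rates optimally, and any loss is due to the assignment.

*Definition 1:* In a *$b$-bit broadcast scheme*, a controller that knows the data of all mobiles chooses a string of $b$ bits for each base-station. Each mobile selects a base-station as a function of its index, its own data, and the strings of its candidates. All parties may use a shared random seed that is independent of the data. The scheme is *$\varepsilon$-optimal* on a class of networks if, for every network in the class, $F(y)\ge(1-\varepsilon)F^*$ with probability at least $1/2$.

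*Remark 1:* This is the model of [5], with the message divided among base-stations. Computation, backhaul, and uplink reports are free. A protocol with several rounds on a fixed channel is covered, because the controller can simulate it. In that case, $b$ counts all control bits sent by a base-station, including those addressed to a single mobile. By Markov's inequality, a scheme with expected throughput at least $(1-\varepsilon/2)F^*$ is $\varepsilon$-optimal.

We use one assumption for the lower bound and another for the upper bound.

*Assumptions:*

(a) All mobiles use the same function $f$. It is increasing and twice continuously differentiable, with $f(0)=0$ and $f\le1$. For some $\gamma^o>0$, we have $f''>0$ on $(0,\gamma^o)$ and $f''<0$ on $(\gamma^o,\infty)$.

(b) Each $U_{ih}$ is nondecreasing and vanishes at zero. It is convex on $[0,P_{ih}^o]$ and concave on $[P_{ih}^o,1]$ for some $P_{ih}^o\in[0,1]$. For a known integer $K\ge1$, each $U_{ih}$ is $K$-Lipschitz, and $F^*\ge1/K$.

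*Remark 2:* The normalized logistic functions in the experiments of [1] satisfy (a). The shape in (b) is the one obtained in [1, Remark 2]. The constant $K$ bounds the dynamic range, and it enters our bound only through $\log K$.

## III. Lower Bound on the Signaling Cost

Throughout this section, we fix a function $f$ satisfying Assumption (a). We call a network *paired* if its base-stations are grouped into pairs, each mobile has one pair as its candidates, and each mobile has the same value $A_i\ge2$ for both of them. A mobile with path gain $G$ from both base-stations and background noise $N_0$ has $A_i=1+N_0/G$. Hence, such values are consistent with the two base-stations interfering at full power.

### A. Mobiles With Prescribed Power Demands

We first show that the maximum data rate can be used to give a mobile any desired power demand, while its best throughput per unit power stays fixed.

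*Proposition 1:* There are constants $\lambda_0>0$ and $c_0\in(0,1]$, depending only on $f$, with the following property. For every $\theta\in[0,1]$ and $w\in(0,1]$, there are $R^{\max}>0$ and $A\ge2$ for which the utility $U$ in (1) satisfies:

(i) $U(P)\le\lambda_0P$ for all $P\in[0,1]$, with equality at $P=w$;

(ii) $U(P)\le(1-c_0t^2)\lambda_0P$ whenever $0<t\le1$ and $(1+t)w\le P\le1$.

*Proof:* See Appendix I. ■

We fix one such choice for each $w$ and call it the *mobile with demand $w$*. Suppose that the demands of the mobiles of a pair sum to 2. An assignment splits the pair *evenly* if the demands in each cell sum to 1.

*Corollary 1:* Suppose that the demands of a pair sum to 2 and are multiples of $1/T$, where $T$ is a positive integer. An even split gives the pair throughput $2\lambda_0$. Every other split gives it at most $2\lambda_0-\lambda_0c_0/(8T^3)$.

*Proof:* See Appendix II. ■

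Therefore, when $\varepsilon$ is a small multiple of $T^{-3}$, the mobiles must find an even split, although each of them knows only its own demand.

### B. Demands With a Hidden Even Split

Let $p\ge7$ be a prime, and set

$$k=\lceil p/\log p\rceil,\qquad n=k(p-1).$$

We draw vectors $a_1,\ldots,a_n\in\mathbb F_p^{2k}$ in $k$ consecutive blocks. Start with $V_0=\mathbb F_p^{2k}$. For $j=1,\ldots,k$, choose a uniformly random nonzero linear functional $\xi_j$ on $V_{j-1}$, and let

$$H_j=\{a\in V_{j-1}:\xi_j(a)=1\},\qquad V_j=\{a\in V_{j-1}:\xi_j(a)=0\}.$$

Block $j$ consists of $p-1$ independent uniform points of $H_j$.

We next turn the vectors into integers. Represent $\mathbb F_p$ by the integers from $-(p-1)/2$ to $(p-1)/2$. With $Q=np$, define

$$\phi(a)=\sum_{m=1}^{2k}a(m)\,Q^{m-1},\qquad z_i=\phi(a_i).$$

Note that $\phi(-a)=-\phi(a)$, and that $\phi(a)\ne0$ for $a\ne0$. Let $Z^+$ and $Z^-$ be the sums of $|z_i|$ over the positive and the negative $z_i$, respectively. Let $Z=nQ^{2k}$, so that $Z^++Z^-<Z$, and let $T=(4n+5)Z$. The pair has $2n+2$ mobiles, with demands

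$$w_i=\frac{4Z+r_i}{T},\qquad r_i=\begin{cases}|z_i|,&1\le i\le n\\ Z-Z^+,&i=n+1\\ Z-Z^-,&i=n+2\\ 0,&n+3\le i\le2n+2.\end{cases} \tag{3}$$

These demands sum to 2 and lie within a factor $5/4$ of one another. The numbers $Z$ and $T$ depend only on $p$.

*Proposition 2:* The demands in (3) always have an even split. In every even split, the mobiles $i\le n$ with $z_i>0$ are in one cell, and those with $z_i<0$ are in the other.

*Proof:* See Appendix III. ■

Thus, mobile $i\le n$ sees $|z_i|$ and has to act on the sign of $z_i$. The next proposition shows that no rule chosen in advance is likely to recover the signs.

*Proposition 3:* Suppose that each mobile selects a base-station by a fixed function of $i$ and $w_i$. Then the split is even with probability at most $2^{1-n/3}$.

*Proof:* See Appendix IV. ■

The quadratic bound comes from the following imbalance. Each block adds only $O(\log p)$ bits to the precision of the demands, but it carries $\Omega(p)$ unpredictable bits. Over all blocks, the precision is $O(p)$ bits, while the hidden information is $\Omega(p^2/\log p)$ bits.

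### C. The Lower Bound

*Proposition 4:* There is a constant $c>0$, depending only on $f$, for which the following holds. Let $\theta\in[0,1]$, let $B$ be even, let $0<\varepsilon\le1/4$, and put $L=\log(1/\varepsilon)$. Every $b$-bit broadcast scheme that is $\varepsilon$-optimal on the paired networks with $B$ base-stations and at most $M$ mobiles satisfies

$$b\ \ge\ c\,\min\Big\{\frac MB,\ \frac{L^2}{\log L}\Big\}-2. \tag{4}$$

This remains true if every mobile hears all $B$ strings.

*Proof:* See Appendix V. ■

Proposition 4 has two consequences. When $M/B\ge L^2$, a fixed number of parameters per base-station, each quantized to $O(L)$ bits, cannot be $\varepsilon$-optimal for small $\varepsilon$. When $M/B\le L^2/\log L$, no scheme improves on the order of the trivial one, which sends a separate bit for each mobile. In the latter range, the need for extensive coordination anticipated in [1] is real.

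Prices are usually modeled as real numbers, so we also state the bound in that form. In a *$D$-price scheme*, the controller announces $D$ real numbers. Each mobile decides from its index, its data, the seed, and the signs of at most $1/\varepsilon$ polynomials of degree at most $1/\varepsilon$ in the announced numbers. The polynomials may depend arbitrarily on the index, the data, and the seed. For example, the comparisons in the assignment rule of [1, eq. (9)] are tests of degree one.

*Corollary 2:* Let $\varepsilon$ be sufficiently small and $M\ge L^2$. Every $D$-price scheme that is $\varepsilon$-optimal on the paired networks with two base-stations and at most $M$ mobiles has $D=\Omega(L/\log L)$.

*Proof:* See Appendix VI. ■

## IV. A Broadcast Scheme

In this section, we use Assumption (b), and the network need not be paired. The broadcast has two parts. A price determines the power that a mobile would receive in each candidate cell. A further string determines which of these cells it should join.

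### A. Power Levels From Prices

For $\lambda>0$, let $P_{ih}(\lambda)$ be the smallest maximizer of $U_{ih}(P)-\lambda P$ on the concave range $[P_{ih}^o,1]$. Set $P_{ih}(0)=1$, which is a maximizer at price zero. Let $1/\delta$ be a positive integer, and let $\lfloor\cdot\rfloor_\delta$ denote rounding down to a multiple of $\delta$. Given two numbers $\lambda_h$ and $\tau_h$ from base-station $h$, mobile $i$ can compute

$$q_{ih}=\big\lfloor\tau_hP_{ih}(\lambda_h)+(1-\tau_h)P_{ih}(\lambda_h+\delta)\big\rfloor_\delta,\qquad u_{ih}=\big\lfloor U_{ih}(q_{ih})\big\rfloor_\delta. \tag{5}$$

*Proposition 5:* There is an optimal assignment, with optimal powers $P_i$, such that the following holds for each cell $h$. There are a set $S_h$ of its mobiles and multiples $\lambda_h\in[0,K]$ and $\tau_h\in[0,1]$ of $\delta$ with

$$\sum_{i\in S_h}q_{ih}\le\sum_{i\in S_h}P_i,\qquad \sum_{i\in S_h}u_{ih}\ge\sum_{i\in S_h}U_{ih}(P_i)-4K\delta|S_h|. \tag{6}$$

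Moreover, at most one mobile of cell $h$ outside $S_h$ has positive power.

*Proof:* See Appendix VII. ■

We call that mobile, if it exists, the *exceptional* mobile of the cell. It can be named explicitly.

### B. Describing Choices Between Two Cells

Let $I\subseteq\{1,\ldots,M\}$, and let $v_i\in\{-N,\ldots,N\}^3$ for $i\in I$. We call $x\in\{0,1\}^I$ *minimal* if no lexicographically smaller $x'\in\{0,1\}^I$ satisfies $\sum_ix_i'v_i=\sum_ix_iv_i$.

*Proposition 6:* For all $M\ge2$ and $N\ge1$, there is a decoder with the following property. For every $I$, every $(v_i)_{i\in I}$, and every minimal $x$, there is a string of $O(\log^2(MN)\log M)$ bits such that, for each $i\in I$, the decoder returns $x_i$ from the string, $i$, and $v_i$ alone. The decoder runs in time polynomial in $M$ and $N$.

*Proof:* See Appendix VIII. ■

The proof rests on two facts: minimality passes to subsets of $I$, and distinct minimal vectors have distinct sums. Eisenbrand and Shmonin [11] use a similar count of subset sums to bound supports of integer solutions. Here, the two facts make the minimal vectors a partial concept class of small dimension in the sense of [10].

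### C. The Complete Scheme

Two base-stations are *neighbors* if some mobile has both as candidates. Base-station $h$ broadcasts $\lambda_h$, $\tau_h$, the index of its exceptional mobile, and one labeled string for each neighbor $h'>h$.

An exceptional mobile joins the base-station that names it. Any other mobile $i$ computes (5) for each of its candidates. For each two candidates $h<h'$, it applies the decoder of Proposition 6 to their string and to

$$v_i^{hh'}=\frac1\delta\,\big(q_{ih},\ q_{ih'},\ u_{ih'}-u_{ih}\big). \tag{7}$$

The output 0 means that $h$ wins, and the output 1 means that $h'$ wins. The mobile joins the candidate that wins all of its comparisons. If there is none, it joins its first candidate.

*Proposition 7:* Suppose that Assumption (b) holds, that $M\ge2$, and that each base-station has at most $\Delta\ge1$ neighbors. For every $\varepsilon\in(0,1)$, the controller can choose the broadcasts so that this deterministic scheme gives $F(y)\ge(1-\varepsilon)F^*$, with

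$$b=O\Big(\Delta\,\log^2\frac{KBM}{\varepsilon}\,\log M\Big). \tag{8}$$

*Proof:* See Appendix IX. ■

As in [1], each mobile listens only to its own candidates.

## V. Comparison of the Bounds

Let $b^*(M,\varepsilon)$ be the least $b$ for which some scheme is $\varepsilon$-optimal on all two-cell networks that have at most $M$ mobiles and satisfy Assumption (b).

*Corollary 3:* Fix $\theta\in[0,1]$ and a sufficiently large $K$. There are constants $c_1,c_2>0$ such that, for $M\ge4$ and $\varepsilon\le1/M$,

$$c_1\min\Big\{M,\frac{L^2}{\log L}\Big\}-2\ \le\ b^*(M,\varepsilon)\ \le\ c_2\min\{M,\ L^2\log M\}. \tag{9}$$

*Proof:* See Appendix X. ■

The two minima in (9) are equal when $M\le L^2/\log L$. Otherwise, $\log L=O(\log M)$, and their ratio is at most $\log L\cdot\log M=O(\log^2M)$. In particular, the cost is $L^{2+o(1)}$ whenever $L^2\le M\le 2^{L^{o(1)}}$. When $\varepsilon=1/M$, we obtain only that the cost lies between the orders $\log^2M/\log\log M$ and $\log^3M$.

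The bounds can also be read as limits on accuracy. Suppose that $b\ge2$ is at most a small constant times $M$. By Propositions 4 and 7, the best worst-case relative loss on this class lies between

$$2^{-O(\sqrt{b\log b})}\qquad\text{and}\qquad O(M)\cdot2^{-\Omega(\sqrt{b/\log M})}.$$

For a separable convex problem with two coupling constraints, the error of [5] decays exponentially in $b$ itself.

## VI. Conclusion

We have bounded how far base-station assignment by broadcast can be improved in the model of [1]. Even with two cells and nearly equal mobiles, a relative loss of $\varepsilon$ requires a broadcast that is almost quadratic in $\log(1/\varepsilon)$, unless instructing the mobiles one by one is cheaper. For sigmoidal-like utilities with a bounded dynamic range, a centralized scheme comes within a factor $O(\log^2M)$ of this bound for two cells and $\varepsilon\le1/M$.

Our bounds are worst-case and asymptotic, and their constants have not been optimized. We have not determined whether the factor $\log M$ in (8) is necessary. It also remains open whether a broadcast of similar length can be computed with little communication among the base-stations.

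## Appendix I
## Proof of Proposition 1

Let $g(\gamma)=f(\gamma)/\gamma$. The function $\gamma^2g'=\gamma f'-f$ vanishes at zero and has derivative $\gamma f''$. Hence, it is positive on $(0,\gamma^o]$ and strictly decreasing afterwards. It must become negative, since $g\to0$. Therefore, $g$ increases up to a unique maximizer $\gamma^*>\gamma^o$ and then decreases. Also, $g''(\gamma^*)=f''(\gamma^*)/\gamma^*<0$. Write $g^*=g(\gamma^*)$ and $\hat g(\gamma)=g(\max\{\gamma,\gamma^*\})$.

Consider a mobile with maximum rate $R$, and put $\gamma=s/R$ and $\kappa=\theta R$. By (1), $U=s\,\hat g(\gamma)$ and $P=(\theta+A)s/(1+\theta s)$. Hence, for $P>0$,

$$\frac{U(P)}{P}=\frac{E_\kappa(\gamma)}{\theta+A},\qquad E_\kappa(\gamma)=\hat g(\gamma)(1+\kappa\gamma). \tag{10}$$

The function $E_\kappa$ is nondecreasing on $(0,\gamma^*]$ and equals $g+\kappa f$ on $[\gamma^*,\infty)$.

Choose $\sigma,\mu>0$ such that $g''\le-2\mu$ on $J=[\gamma^*,\gamma^*+2\sigma]$. Since $f''<0$ on $J$, we also have $E_\kappa''\le-2\mu$ there. Let $\nu=(g^*-g(\gamma^*+2\sigma))/2$. Choose $\kappa_0\in(0,\nu]$ such that $E_\kappa'(\gamma^*+\sigma)<0$ for all $\kappa\in[0,\kappa_0]$.

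For such $\kappa$, we have $E_\kappa'(\gamma^*)=\kappa f'(\gamma^*)\ge0$. Thus, $E_\kappa'$ has a unique zero $\gamma_\kappa$ in $J$, and this zero is continuous in $\kappa$. To the right of $J$, we have $E_\kappa\le g(\gamma^*+2\sigma)+\kappa\le g^*-\nu$. It follows that $e_\kappa=E_\kappa(\gamma_\kappa)$ is the global maximum, and $g^*\le e_\kappa\le g^*+\kappa_0$.

Let $0<t\le1$ and $\gamma\ge(1+t)\gamma_\kappa$. If $\gamma\in J$, then $E_\kappa(\gamma)\le e_\kappa-\mu(t\gamma^*)^2$. Otherwise, $E_\kappa(\gamma)\le e_\kappa-\nu$. In both cases,

$$E_\kappa(\gamma)\le(1-c_0t^2)e_\kappa,\qquad c_0=\frac{\min\{\mu(\gamma^*)^2,\nu\}}{g^*+\kappa_0}. \tag{11}$$

Now set $\lambda_0=\min\{\kappa_0f(\gamma^*),\,g^*/3\}$. The function $R\mapsto Rf(\gamma_{\theta R})$ is continuous on $[0,\kappa_0]$. It is zero at $R=0$ and at least $\lambda_0$ at $R=\kappa_0$. Hence, we can choose $R^{\max}=R>0$ with $Rf(\gamma_\kappa)=\lambda_0w$. Let $A=e_\kappa/\lambda_0-\theta\ge2$.

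By (10), $U(P)/P=\lambda_0E_\kappa(\gamma)/e_\kappa\le\lambda_0$. The power at which $\gamma=\gamma_\kappa$ is

$$\frac{e_\kappa}{\lambda_0}\cdot\frac{R\gamma_\kappa}{1+\kappa\gamma_\kappa}=\frac{Rf(\gamma_\kappa)}{\lambda_0}=w.$$

This proves (i). Since $s/P$ is nondecreasing in $P$, the inequality $P\ge(1+t)w$ implies $\gamma\ge(1+t)\gamma_\kappa$. Thus, (ii) follows from (11).

## Appendix II
## Proof of Corollary 1

By Proposition 1(i), the throughput of a cell is at most $\lambda_0$. In an even split, the powers $P_i=w_i$ attain this value in both cells.

In any other split, the demands in one cell sum to at most $1-2t$, where $t=1/(2T)$. Consider any power allocation in that cell. Let $X$ be the total power of its mobiles with $P_i<(1+t)w_i$. Then $X\le(1+t)(1-2t)\le1-t$. Proposition 1(ii) applies to the other mobiles, so the throughput of the cell is at most

$$\lambda_0X+(1-c_0t^2)\lambda_0(1-X)\le\lambda_0(1-c_0t^3).$$

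## Appendix III
## Proof of Proposition 2

*Lemma 1:* If $I\subseteq\{1,\ldots,n\}$ is nonempty, then $\sum_{i\in I}z_i\ne0$.

*Proof:* Let $j$ be the first block that meets $I$, and suppose that it does so in $u$ indices, where $1\le u\le p-1$. All $a_i$ with $i\in I$ lie in $V_{j-1}$, and those from later blocks lie in $V_j$. Hence, $\xi_j(\sum_{i\in I}a_i)=u\ne0$ in $\mathbb F_p$.

It follows that the integer sums $\sum_{i\in I}a_i(m)$ are not all zero. Each has absolute value less than $Q$. If $m$ is the first coordinate with a nonzero sum, then $\sum_{i\in I}z_i$ is not divisible by $Q^m$. ■

Let $I^+=\{i\le n:z_i>0\}$. Place in one cell the mobiles in $I^+$, mobile $n+1$, and $n-|I^+|$ of the last $n$ mobiles. This cell has $n+1$ mobiles whose $r_i$ sum to $Z$. Its total demand is $(4Z(n+1)+Z)/T=1$, so the split is even.

Conversely, consider an even split. Suppose that a cell has $j$ mobiles whose $r_i$ sum to $\rho$. Then $4Zj+\rho=4Z(n+1)+Z$. Since $0\le\rho\le2Z$, we must have $j=n+1$ and $\rho=Z$. Since $r_{n+1}+r_{n+2}>Z$, mobiles $n+1$ and $n+2$ are in different cells.

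Let $I$ be the set of mobiles $i\le n$ in the cell of mobile $n+1$. Then $\sum_{i\in I}|z_i|=Z^+=\sum_{i\in I^+}|z_i|$. Canceling the common terms shows that the $z_i$ sum to zero over the symmetric difference of $I$ and $I^+$. By Lemma 1, $I=I^+$.

## Appendix IV
## Proof of Proposition 3

We first show that an odd function has a small average on most affine hyperplanes.

*Lemma 2:* Let $V$ be a nonzero finite vector space over $\mathbb F_p$. Let $\chi:V\to[-1,1]$ satisfy $\chi(-a)=-\chi(a)$. Let $\xi$ be a uniformly random nonzero linear functional on $V$, and let $H=\{a:\xi(a)=1\}$. Then the average of $\chi$ on $H$ exceeds $1/2$ with probability at most $4/|H|$.

*Proof:* Let $X=\sum_{a:\,\xi(a)=1}\chi(a)$. For the moment, let $\xi$ be uniform over all functionals, including zero. For nonzero $a$ and $a'$, the probability that $\xi(a)=\xi(a')=1$ is $1/p$ if $a'=a$, zero if $a'$ is another multiple of $a$, and $1/p^2$ otherwise.

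For fixed $a$, the vectors outside the line through $a$ form a set closed under negation, so $\chi$ sums to zero over them. Hence, only the diagonal terms remain, and

$$\mathbb E X^2=\frac1p\sum_{a\ne0}\chi(a)^2\le\frac{|V|-1}{p}.$$

Since $X=0$ when $\xi=0$, conditioning on $\xi\ne0$ gives $\mathbb EX^2\le|V|/p=|H|$. Markov's inequality applied to $X^2$ gives $\Pr[X>|H|/2]\le4/|H|$. ■

Now label the base-stations $+1$ and $-1$. The choice of mobile $i\le n$ is a fixed function $d_i(|z_i|)\in\{+1,-1\}$. By Proposition 2, an even split requires that, for some $\zeta\in\{+1,-1\}$,

$$d_i(|z_i|)=\zeta\operatorname{sgn}(z_i)\quad\text{for all }i\le n. \tag{12}$$

Fix $\zeta$. Define $\chi_i(a)=\zeta\,d_i(|\phi(a)|)\operatorname{sgn}\phi(a)$ for $a\ne0$, and $\chi_i(0)=0$. Each $\chi_i$ is odd, and (12) says that $\chi_i(a_i)=1$ for all $i\le n$.

Condition on all random choices made before block $j$. This fixes $V_{j-1}$. Let $\chi$ be the average of the $p-1$ functions $\chi_i$ of the block, and let $\bar\chi$ be the average of $\chi$ on $H_j$. Given $\xi_j$, the events $\chi_i(a_i)=1$ in the block are independent, and their probabilities have mean $(1+\bar\chi)/2$. By the inequality of arithmetic and geometric means, they all occur with probability at most $((1+\bar\chi)/2)^{p-1}$.

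We have $|H_j|=p^{2k-j}\ge p^k\ge2^p$. Hence, by Lemma 2, the conditional probability that (12) holds on block $j$ is at most

$$4\cdot2^{-p}+(3/4)^{p-1}\le2^{-(p-1)/3}.$$

To verify the last inequality, divide its left side by its right side. The ratio is $2\cdot4^{-(p-1)/3}+(27/32)^{(p-1)/3}$, which decreases in $p$ and is less than $0.84$ at $p=7$.

Multiplying over the $k$ blocks gives $2^{-n/3}$. Summing over the two values of $\zeta$ completes the proof.

## Appendix V
## Proof of Proposition 4

We first choose $p$. For every prime $p\ge7$, we have $k\le p$, $k\log p\le2p$, $n\le p(p-1)$, and $Q\le p^3$. These inequalities give

$$n\ge\frac{p^2}{2\log p},\qquad 2n+2\le\frac{4p^2}{\log p},\qquad \log T\le12p+4\log p+2\le16p. \tag{13}$$

Let $X=\min\{M/B,L^2/\log L\}$. We may assume that $X$ exceeds a large constant depending on $f$, since otherwise (4) holds for small $c$. Then $L$ is large as well.

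Let $x\ge2$ be the largest real number with $2x^2/\log x\le M/B$ and $x\le L/50$. Then $x\ge14$ and $x^2/\log x\ge X/2500$. By Bertrand's postulate, there is a prime $p\in(x/2,x]$. By (13), and because $3\log T\le0.96L$,

$$n\ge\frac{X}{20000},\qquad\frac B2(2n+2)\le M,\qquad\varepsilon\le\frac{c_0}{32T^3}. \tag{14}$$

Give each of the $B/2$ pairs an independent copy of the demands in (3). By Proposition 2 and Corollary 1, $F^*=\lambda_0B$, and each uneven pair loses at least $\lambda_0c_0/(8T^3)$. Hence, by (14), an assignment with $F(y)\ge(1-\varepsilon)F^*$ has at most $B/4$ uneven pairs. It therefore has at least $B/4$ even pairs.

By averaging, we can fix a seed for which the scheme succeeds with probability at least $1/2$ on this random network. Now fix any values of the $B$ strings. Each mobile then acts by a fixed function of its index and its demand. Thus, the pairs are even independently, each with probability at most $2^{1-n/3}$ by Proposition 3.

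Taking a union bound over the $2^{bB}$ values of the strings and over the sets of even pairs, we obtain

$$\frac12\le2^{bB}\cdot2^{B/2}\cdot\big(2^{1-n/3}\big)^{B/4}.$$

Since $B\ge2$, this gives $b\ge n/12-5/4$. Inequality (4) follows from (14).

## Appendix VI
## Proof of Corollary 2

We use the following form of Warren's theorem [12], given by Alon [13]. If $m\ge D\ge1$, then $m$ real polynomials of degree at most $d\ge1$ in $D$ variables have at most $(8edm/D)^D$ sign patterns in $\{-1,0,1\}^m$.

Take the random network of Appendix V with $B=2$. Since $M\ge L^2$, we have $n=\Omega(L^2/\log L)$. Success requires an even split. Fix a seed for which the success probability is at least $1/2$.

The pair $(i,w_i)$ has at most $(2n+2)(Z+1)\le T\le2^L$ possible values. Hence, at most $2^{2L}$ polynomials, each of degree at most $2^L$, occur over all these networks. We may assume that $D\le2^{2L}$, and we repeat polynomials if necessary so that there are at least $D$ of them. They have at most $2^{D(3L+5)}$ sign patterns.

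Each pattern fixes the choice of every mobile as a function of $i$ and $w_i$. By Proposition 3,

$$\tfrac12\le2^{D(3L+5)}\cdot2^{1-n/3}.$$

Thus, $D\ge(n/3-2)/(3L+5)=\Omega(L/\log L)$.

## Appendix VII
## Proof of Proposition 5

The first step is the exchange argument behind [1, Proposition 6]. Take an optimal assignment with optimal powers. Suppose that two mobiles of a cell both have powers strictly inside their convex ranges. Their total utility is convex in the amount of power moved from one to the other, as long as both remain in these ranges. Hence, we can move power, without loss, until one of them reaches an endpoint of its range. After repeating this step, each cell $h$ has at most one mobile with $0<P_i<P_{ih}^o$.

Let $S_h$ be the set of mobiles of cell $h$ with $P_i\ge P_{ih}^o$. If $S_h$ is empty, (6) is trivial. Otherwise, let

$$C=\sum_{i\in S_h}P_i\le1,\qquad\Pi(\lambda)=\sum_{i\in S_h}P_{ih}(\lambda).$$

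Each $P_{ih}(\lambda)$ is nonincreasing, as one sees by adding the optimality inequalities at two prices. By the Lipschitz condition, $P_{ih}(K)=P_{ih}^o$. Hence, $\Pi(0)\ge C\ge\Pi(K)$. There are therefore a multiple $\lambda\in[0,K-\delta]$ of $\delta$ and a number $\tau\in[0,1]$ with

$$\Pi(\lambda)\ge C\ge\Pi(\lambda+\delta),\qquad\tau\Pi(\lambda)+(1-\tau)\Pi(\lambda+\delta)=C.$$

Let $\tilde q_i=\tau P_{ih}(\lambda)+(1-\tau)P_{ih}(\lambda+\delta)$, so that $\sum_{i\in S_h}\tilde q_i=C$. By concavity and the definition of $P_{ih}(\cdot)$,

$$\begin{aligned}\sum_{i\in S_h}\big[U_{ih}(\tilde q_i)-U_{ih}(P_i)\big]&\ge\tau\lambda\big(\Pi(\lambda)-C\big)+(1-\tau)(\lambda+\delta)\big(\Pi(\lambda+\delta)-C\big)\\&=-\delta(1-\tau)\big(C-\Pi(\lambda+\delta)\big)\ \ge\ -\delta.\end{aligned}$$

Set $\lambda_h=\lambda$ and $\tau_h=\lfloor\tau\rfloor_\delta$. Then $\tilde q_i-2\delta\le q_{ih}\le\tilde q_i$, which gives the first inequality in (6). Also, $u_{ih}\ge U_{ih}(\tilde q_i)-(2K+1)\delta$. The total loss is at most $\delta+(2K+1)\delta|S_h|\le4K\delta|S_h|$.

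## Appendix VIII
## Proof of Proposition 6

We combine the halving algorithm [14], a leave-one-out estimate [15], and compression by majority vote [10], [16]. We may assume that $I$ is nonempty.

Let $\Lambda=(2MN+1)^3$. For any $J\subseteq I$, there are at most $\Lambda$ minimal vectors in $\{0,1\}^J$, since their sums are distinct. The restriction of $x$ to $J$ is one of them. Indeed, replacing it with a smaller vector of the same sum would contradict the minimality of $x$.

A *list* is a sequence of $m=\lceil3\log\Lambda\rceil$ triples $(j,v_j,x_j)$ with $j\in I$. Given a list and $(i,v_i)$, we predict $x_i$ as follows. If $i$ is listed, return its label. Otherwise, let $J$ consist of $i$ and the listed indices. Consider the minimal vectors in $\{0,1\}^J$ that agree with the listed labels at all indices less than $i$. Return their majority value at $i$, or 0 in case of a tie.

Fix $J$, and predict each $i\in J$ from the labels of $J\setminus\{i\}$, in increasing order of $i$. Each error at least halves the number of minimal vectors that agree with $x$ so far. This number starts at no more than $\Lambda$ and stays positive. Hence, there are at most $\log\Lambda$ errors.

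Now draw $m+1$ indices independently from any distribution on $I$, and predict each from the list of the other $m$. An error can occur only at an index that is drawn exactly once. By the previous paragraph, there are at most $\log\Lambda$ errors. By symmetry, the last draw is predicted wrongly with probability at most $\log\Lambda/(m+1)\le1/3$.

Thus, for every distribution on $I$, some list has error probability at most $1/3$. By the minimax theorem for finite games, there is a distribution on lists under which each fixed $i\in I$ has error probability at most $1/3$.

Draw $t=\lceil18\ln(2M)\rceil$ lists independently from this distribution. By Hoeffding's inequality, the probability that at least half of them err at a given $i$ is at most $e^{-t/18}\le1/(2M)$. Hence, there are $t$ lists whose majority prediction is correct for every $i\in I$.

The string consists of these lists. It contains $tm=O(\log M\log(MN))$ triples of $O(\log(MN))$ bits each. Each prediction can be computed by enumerating at most $2^{m+1}\le4\Lambda^3$ binary vectors and their sums.

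## Appendix IX
## Proof of Proposition 7

Let $\delta=1/\lceil4K^2M/\varepsilon\rceil$ and $N=K/\delta$. The vectors in (7) then lie in $\{-N,\ldots,N\}^3$. Apply Proposition 5, and let $S=\bigcup_hS_h$. Consider the assignments $y$ of the mobiles in $S$ to their candidates that satisfy

$$\sum_{i\in S:\,y_i=h}q_{ih}=\sum_{i\in S_h}q_{ih}\ \text{ for all }h,\qquad\sum_{i\in S}u_{iy_i}=\sum_h\sum_{i\in S_h}u_{ih}. \tag{15}$$

The assignment from Proposition 5 is one of them. Let $y$ be the lexicographically smallest.

For neighbors $h<h'$, let $I$ be the set of $i\in S$ with $h,h'\in B_i$ and $y_i\in\{h,h'\}$. For $i\in I$, set $x_i=0$ if $y_i=h$, and $x_i=1$ if $y_i=h'$. We claim that $x$ is minimal for the vectors in (7). Suppose that a smaller $x'$ had the same sum, and reassign the mobiles of $I$ according to $x'$. The first two coordinates of the sum show that the loads of $h$ and $h'$ in (15) are unchanged. The third shows that the total of the $u_{iy_i}$ is unchanged. We would obtain a smaller assignment satisfying (15), which is a contradiction.

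The controller uses the string of Proposition 6 for this $x$. Then, for every $i\in S$, the candidate $y_i$ wins each comparison in which it takes part. Hence, it is the only candidate that wins all of its comparisons, and mobile $i$ joins it.

Give each $i\in S$ the power $q_{iy_i}$, each exceptional mobile its original power, and all other mobiles zero power. By (6) and (15), this allocation is feasible, wherever the other mobiles have gone. Its throughput is at least

$$F^*-4K\delta M\ge F^*-\varepsilon/K\ge(1-\varepsilon)F^*.$$

Each base-station sends two numbers of $O(\log N)$ bits, at most one mobile index, and at most $\Delta$ strings with labels of $O(\log B)$ bits. Since $\log(MN)=O(\log(KM/\varepsilon))$, the total length is as in (8).

## Appendix X
## Proof of Corollary 3

For two cells, $M$ bits describe an optimal assignment. Proposition 7 gives the other upper bound, because $\log(2KM/\varepsilon)=O(L)$ when $K$ is fixed and $\varepsilon\le1/M$.

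For the lower bound, it suffices to check that the networks in Appendix V satisfy Assumption (b) for one fixed $f$. Take a normalized logistic function as in [1], with slope parameter $\alpha>0$ and inflection point $\beta>0$. It satisfies Assumption (a), and

$$f''(\gamma)/f'(\gamma)=-\alpha\tanh\big(\alpha(\gamma-\beta)/2\big).$$

We use the notation of Appendix I. For $\gamma\le\gamma^*$, the utility equals $g^*s$, which is convex in $P$. It is continuously differentiable at $\gamma^*$, because $f'(\gamma^*)=g^*$. For $\gamma>\gamma^*$, the derivative $U''(P)$ has the sign of

$$(1+\kappa\gamma)\,f''(\gamma)/f'(\gamma)+2\kappa.$$

This expression is decreasing, since $\gamma^*>\beta$. Hence, $U$ is convex and then concave.

Finally, $0\le dU/ds\le g^*$ and $0\le ds/dP\le(1+A)/A^2\le1$. Thus, $U$ is nondecreasing and $g^*$-Lipschitz. Since $F^*=2\lambda_0$, Assumption (b) holds for every integer $K\ge\max\{g^*,1/\lambda_0\}$.
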